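\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator{\tr}{tr}

\title{Minimax Regret for Bandits under Social Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Social influence pulls the interests of users together, so a recommender can learn about one user from the ratings of others. We quantify this gain in the bandit model of Maniu, Ioannidis and Cautis, with $n$ users, $d$ features, $T$ rounds, and weight $\alpha$ on inherent interests. Their tractable algorithm has the regret bound $\tilde O(n^{5/2}d^{3/2}\sqrt T)$ on all networks. We obtain $O(d\sqrt{nTC}+n\min\{1,\alpha T\})$, where $C\le n\ln(1+T/d^2)$ is the capacity of a Gaussian channel defined by the network. The algorithm runs in polynomial time for finite catalogs and for the unit ball. On the ball it is minimax optimal, up to logarithms, for all undirected vertex-transitive networks, for rapidly mixing networks once $T\ge1/\alpha$, and for all networks once $T\ge d^2/\alpha^2$. If users may skip rounds, a refinement is optimal up to logarithms for every network, every $\alpha$ and every horizon.
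\end{abstract}

\section{Introduction}

A recommender that does not know its users must learn their interests from their reactions. Bandit algorithms control the cost of this learning. For unrelated users with $d$-dimensional profiles, the cost over $T$ rounds is of order $d\sqrt T$ per user.

The users of a social network are not unrelated. Maniu, Ioannidis and Cautis~\cite{MIC} proposed a model in which each profile is repeatedly averaged with those of the user's neighbors, and all $n$ users receive a recommendation in each round. Their main theorem bounds the regret of \textsc{LinREL} by $\tilde O(n^2d\sqrt T)$, and that of its tractable variant by $\tilde O(n^{5/2}d^{3/2}\sqrt T)$. Neither bound depends on the network, and both exceed the cost of learning $n$ unrelated users. We ask for the best regret achievable \emph{on a given network}.

There are three difficulties. First, influence makes the profiles only approximately low-dimensional, and bandit algorithms usually amplify approximation errors. Second, $n$ decisions are made before any of their ratings is seen, while the profiles keep moving. Third, different parts of a network may need very different amounts of exploration. We address all three. In particular:
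\begin{itemize}
\item We give an algorithm, \textsc{CapIGW}, whose regret is governed by a channel capacity computed from the network (Theorem~\ref{th:upper}). In the worst case the regret is $\tilde O(nd\sqrt T)$, with high probability and uniformly in time (Corollary~\ref{cor:any}). This improves the two bounds of~\cite{MIC} by factors $n$ and $n^{3/2}d^{1/2}$.
\item The algorithm takes polynomial time for finite catalogs and for the unit ball. For general convex catalogs, it does so at the price of a factor $\sqrt d$ in the regret.
\item The guarantee still holds if users skip rounds. Among guarantees with this property, it is the best possible up to a factor $O(\ln^4(2nT))$, for \emph{each} network and horizon (Theorem~\ref{th:every}).
\item When nobody skips a round, as in~\cite{MIC}, we prove matching lower bounds for undirected vertex-transitive networks, for rapidly mixing networks, and for all networks at long horizons (Theorem~\ref{th:full}).
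\end{itemize}
To our knowledge, these are the first lower bounds for the model, and the first regret bounds for it that adapt to the network.

Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:problem} sets up the problem. Sec.~\ref{sec:alg} presents the algorithm, Sec.~\ref{sec:lower} the lower bounds, and Sec.~\ref{sec:ex} some examples. Sec.~\ref{sec:concl} lists what remains open. The longer proofs are in the appendices.

\section{Related Work}\label{sec:related}

The minimax regret of a single linear bandit is $\tilde\Theta(d\sqrt T)$~\cite{DHK08}, and Gopalan~\cite{Gop} recently attained $O(d\sqrt T)$ with a linear optimization oracle. Generic results already improve on~\cite{MIC} in two ways. Parallel \textsc{LinUCB}~\cite{Chan}, run in dimension $nd$, gives $\tilde O(n^{3/2}d\sqrt T+n^2d)$. Alternatively, one can wait until the profiles settle and then treat users separately, which gives $\tilde O(nd\sqrt T+n/\alpha)$. So the rate $nd\sqrt T$ for fixed $\alpha$ and long horizons is not our contribution. Neither approach gains anything from the network.

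Gains from a graph are studied for gangs of bandits~\cite{CGZ,WWGW} and spectral bandits~\cite{Valko}. The recent kernel formulation of Wu and Amini~\cite{WA} has regret $\tilde O(\tilde d\sqrt N)$ over $N$ interactions, where $\tilde d$ is an effective dimension. These works serve one user at a time. The lower bound of~\cite{Han} for spectral bandits uses a specially built graph. Ma and Scarlett~\cite{MS} prove a nearly tight lower bound for general kernels, but for the maximization of a single function in a Hilbert ball. We must instead find a best item for each user, under a separate norm constraint on each inherent profile.

Closest in their conclusions are Do et al.~\cite{Do} and Huang et al.~\cite{Huang}, who study static agents scattered around one common parameter. The latter obtain matching bounds with three regimes, from full sharing to independent learning. Our formula for rapidly mixing networks has the same shape. General networks have structure at many scales and lead to other rates.

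We build on several known tools. Exploration by inverse gap weighting~\cite{AL,FR} was extended to linear actions in~\cite{FGMZ,Zhu}, and we use the reweighted designs of~\cite{Zhu}. The two-sided comparison of true and estimated gaps comes from~\cite{Monster,SX}. Our estimator modifies the importance-weighted ones of~\cite{DHK07,CKJ}, and its concentration argument follows~\cite{DHK08,ZGS}. Regularizing by a capacity-achieving prior is an instance of the redundancy--capacity principle~\cite{CT}. Gaussian priors with constrained covariance give estimation lower bounds in~\cite{JN}. Our grouping procedure adapts the reweighting of leverage scores in~\cite{Cohen}, with a potential of the type used in~\cite{Barthe}.

\section{Problem Formulation}\label{sec:problem}

We use the model of~\cite{MIC}. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, $\|x\|_M^2=x^\top Mx$, and $L=\ln(2nT)$.

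\begin{table}[h]\centering\small
\begin{tabular}{ll|ll}\hline
$n,d,T$ & users, features, rounds & $\B$ & catalog\\
$P,\alpha$ & influence matrix, inherent weight & $U^0$ & inherent profiles\\
$s=(i,t)$ & slot: user $i$ in round $t$ & $u_s,v_s,r_s$ & profile, item, rating\\
$a_s$ & row $i$ of $A(t)$ & $m_t$ & row sum of $A(t)$\\
$C(G)$ & capacity of a set of slots & $\Gamma(\Pi)$ & cost of a grouping\\\hline
\end{tabular}
\caption{Notation.}
\end{table}

\subsection{Recommendations}
The catalog $\B$ is a compact subset of the unit ball of $\R^d$. A \emph{slot} is a pair $s=(i,t)\in[n]\times[T]$. If user $i$ has profile $u_s\in\R^d$ in round $t$ and is shown $v_s\in\B$, she returns the rating
\[ r_s=\langle u_s,v_s\rangle+\varepsilon_s. \]
The noise terms are independent, with mean zero and variance at most $1$.

\subsection{User interest evolution}
Let $P$ be any $n\times n$ row-stochastic matrix and let $\alpha\in(0,1]$. The inherent profiles $u^0_j$ are the rows of $U^0\in\R^{n\times d}$, and we assume $\|u_j^0\|\le1$. The matrix of current profiles follows the Friedkin--Johnsen dynamics~\cite{FJ}, $U(t)=\alpha U^0+(1-\alpha)PU(t-1)$, from $U(0)=\alpha U^0$. Hence
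\[ U(t)=A(t)U^0,\qquad A(t)=\alpha\sum_{k=0}^t((1-\alpha)P)^k. \]
For $s=(i,t)$, let $a_s\in\R^n$ be row $i$ of $A(t)$, so that $u_s=U^{0\top}a_s$. The entries of $a_s$ are nonnegative and nondecreasing in $t$. Their sum is
\[ m_t=1-(1-\alpha)^{t+1}\le\min\{1,2\alpha t\}. \]

\subsection{Bandit setting}
The recommender knows $P$ and $\alpha$, but not $U^0$. It chooses all items of a round before seeing any rating of that round.

We also allow absences. A \emph{schedule} is a fixed set $S$ of slots at which users are present. An absent user gets no item and gives no rating, but still takes part in the dynamics. The regret is
\[ R(T)=\sum_{s\in S}\Delta_{u_s}(v_s),\qquad\text{where }\ \Delta_x(v)=\max_{w\in\B}\langle x,w-v\rangle. \]
The setting of~\cite{MIC} is the \emph{full schedule} $S=[n]\times[T]$.

\subsection{Relationship to Gaussian channels}
Let $\Q=\{Q\in\R^{n\times n}: Q\succeq0,\ Q_{jj}\le1\text{ for all }j\}$. This convex set contains $U^0U^{0\top}$, and its members satisfy $a^\top Qa\le\|a\|_1^2$. For a nonempty set $G$ of slots, let $A_G$ have rows $a_s$, $s\in G$. The \emph{capacity} of $G$ is
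\[ C(G)=\max_{Q\in\Q}f_G(Q),\qquad f_G(Q)=\ln\det\bigl(I+d^{-2}A_GQA_G^\top\bigr). \]
This is twice the Shannon capacity of the channel $x\mapsto A_Gx+\mathcal N(0,d^2I)$ with unit power for each input. Let $Q_G$ be a maximizer. It provides a regression model that fits every admissible $U^0$.

\begin{lemma}\label{lem:cap}
We have $C(G)\le n\ln(1+|G|/(nd^2))$. Moreover, for every $U^0$ there is $\Theta\in\R^{n\times d}$ with
\[ \|\Theta\|_F^2+d^{-2}\|A_GU^0-A_GQ_G^{1/2}\Theta\|_F^2\le C(G). \]
\end{lemma}
\begin{proof}
The matrix $K=A_GQ_GA_G^\top$ has rank at most $n$ and trace at most $|G|$, so the first claim follows from Jensen's inequality. The gradient of $f_G$ at $Q_G$ is $D=A_G^\top(d^2I+K)^{-1}A_G$. By the formula for ridge regression, the minimum over $\Theta$ of the left side is $\tr(DU^0U^{0\top})$. By first-order optimality of $Q_G$, this is at most
\[ \tr(DQ_G)=\tr\bigl(K(d^2I+K)^{-1}\bigr)\le C(G), \]
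where we used $x/(1+x)\le\ln(1+x)$.
\end{proof}

A \emph{grouping} $\Pi$ is a family of disjoint nonempty sets of slots that covers the schedule. Its cost is
\[ \Gamma(\Pi)=d\sum_{G\in\Pi}\sqrt{|G|\,C(G)}. \]

\section{\textsc{CapIGW} Algorithm}\label{sec:alg}

\subsection{Algorithm overview}
Fix $\kappa\ge1$. Given $x\in\R^d$ and $\eta>0$, call a distribution $p$ on $\B$, with second moment $\Sigma=\E_p[vv^\top]$, an \emph{$(x,\eta)$-design} if
\begin{equation}\label{eq:design}
\E_p\Delta_x\le\eta,\qquad \langle y,v\rangle^2\le\kappa d\Bigl(1+\frac{\Delta_x(v)}\eta\Bigr)\|y\|_\Sigma^2\quad\text{for all }y\in\R^d,\ v\in\B.
\end{equation}
Designs with $\kappa=1$ always exist (Sec.~\ref{sec:solver}). Algorithm~\ref{alg} draws each user's item from a design around her current estimate, and runs one ridge regression per group. If $\Pi$ covers all slots, it needs no advance knowledge of the schedule.

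\begin{algorithm}[t]
\caption{ -- \textsc{CapIGW}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $P$, $\alpha$, $\B$, grouping $\Pi$, parameter $\beta\ge0$
\STATE for $G\in\Pi$: compute $Q_G$; set $\eta_G=\sqrt{\kappa d\,(dC(G)+\beta^2)/|G|}$, $Z_G=dI_{nd}$, $y_G=0$
\STATE for $i\in[n]$: set $\hat u_i=0$
\FOR{$t=1,\dots,T$}
\STATE for each present user $i$, with $s=(i,t)\in G$: compute a $(\hat u_i,\eta_G)$-design $p_s$, with second moment $\Sigma_s$, and draw $v_s\sim p_s$ independently
\STATE recommend these items and observe the ratings
\FOR{each present user $i$ in increasing order, with $s=(i,t)\in G$}
\STATE $X_s=(Q_G^{1/2}a_s)^\top\otimes I_d$,\quad $M_s=(I+d\Sigma_s)^{-1}\Sigma_s$,\quad $g_s=r_s(I+d\Sigma_s)^{-1}v_s$
\STATE $Z_G\gets Z_G+X_s^\top M_sX_s$,\quad $y_G\gets y_G+X_s^\top g_s$
\STATE $\hat u_i\gets X_sZ_G^{-1}y_G$ \label{line:est}
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

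Two features differ from the usual reductions to regression. First, the weight $M_s$ is $\Sigma_s$ with its eigenvalues capped at $1/d$. The cap preserves~\eqref{eq:design} up to a factor $2$, and it divides the bound on the squared approximation error by $d$. This removes the factor $\sqrt d$ that general misspecification costs~\cite{LSW,FGMZ}. It is possible because here the approximation error is itself linear in the item.

Second, we only need an estimate to be accurate \emph{after} the corresponding rating has been processed. The sum of these errors is not affected by serving users simultaneously. A contraction argument, applied to each user separately, converts it into regret at an extra cost of $O(m_T)$ per user.

\subsection{Regret}
\begin{theorem}\label{th:upper}
For all $P$, $\alpha$, $U^0$ and $\B$, every schedule and every grouping $\Pi$, the following hold.
\begin{enumerate}
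\item[(a)] With $\beta=0$,
\[ \E R(T)\lesssim\sqrt\kappa\,\Gamma(\Pi)+nm_T. \]
\item[(b)] Suppose also that $|\varepsilon_s|\le b$, where $b\ge1$. Let $0<\delta<1$ and $\beta=b\ln(2|\Pi|/\delta)$. With probability at least $1-\delta$,
\[ R(T)\lesssim\sqrt\kappa\,\bigl(\Gamma(\Pi)+\beta\sqrt{|\Pi|\,ndT}\bigr)+nm_T. \]
\end{enumerate}
\end{theorem}
See Appendix~\ref{app:upper} for the proof. The following consequence has the same form as Theorem~1 of~\cite{MIC}.

\begin{corollary}\label{cor:any}
Under the assumptions of (b), \textsc{CapIGW} with restarts satisfies, with probability at least $1-\delta$ and for all $T$ simultaneously,
\[ R(T)\lesssim\sqrt\kappa\,\Bigl(nd\sqrt{T\ln(1+T/d^2)}+b\sqrt{ndT}\,\ln\frac{2\log_2(2T)}\delta\Bigr). \]
\end{corollary}
\begin{proof}
Restart at $t=2^j$, $j\ge0$, with the single group $[n]\times\{2^j,\dots,2^{j+1}-1\}$ and confidence $\delta/(2(j+1)^2)$. By Lemma~\ref{lem:cap}, this group has capacity at most $n\ln(1+2^j/d^2)$. The additive term $n$ is absorbed, since $d^2\ln(1+2^j/d^2)\ge\ln2$. Now sum over $j\le\log_2T$.
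\end{proof}

The corollary does not depend on our Euclidean normalization. Suppose only that $|\langle u_j^0,v\rangle|\le1$ on $\B$, and restrict to the span of $\B$. In coordinates where the Kiefer--Wolfowitz design of $\B$ (see below) has second moment $I/d$, we have $\|v\|\le1$ and $\|u^0_j\|^2\le d$. Appendix~\ref{app:upper} then applies unchanged with $d\Q$ in place of $\Q$, and $\ln(1+T/d^2)$ becomes $\ln(1+T/d)$.

\subsection{An efficient solver}\label{sec:solver}
The regression steps are linear algebra in dimension $nd$. Computing $Q_G$ is a concave maximization, which the ellipsoid method~\cite{GLS} solves in polynomial time. An approximate solution suffices: if $\tr(\nabla f_G(Q)(Q'-Q))\le C(G)$ for all $Q'\in\Q$, then Lemma~\ref{lem:cap} loses only a factor $2$. This needs only accuracy polynomial in $\alpha/(ndT)$, because $\nabla f_G$ is $(nT)^2$-Lipschitz, $\Q$ has diameter at most $2n$, and $C(G)\ge\ln(1+\alpha^2/d^2)$.

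For the designs we follow~\cite{Zhu}. Put $\bar v=v/\sqrt{1+\Delta_x(v)/\eta}$, and let $\varrho$ be a finitely supported distribution on $\B$ with
\[ \langle y,\bar v\rangle^2\le\kappa d\;\E_{w\sim\varrho}\langle y,\bar w\rangle^2\qquad\text{for all }y\in\R^d,\ v\in\B. \]
The Kiefer--Wolfowitz theorem~\cite{KW} states that every compact set of vectors has such a distribution with $\kappa=1$. Give each $w$ the probability $\varrho(w)/(1+\Delta_x(w)/\eta)$, and put the remaining mass on an item with $\Delta_x=0$. Then $\E_p\Delta_x\le\eta$ and $\Sigma\succeq\E_\varrho[\bar w\bar w^\top]$, so~\eqref{eq:design} holds. Designs can be computed for all the catalogs considered in~\cite{MIC}:
\begin{itemize}
\item \emph{Finite catalog.} Khachiyan's algorithm~\cite{Kha} finds $\varrho$ with $\kappa=2$ in time polynomial in $d$ and $|\B|$.
\item \emph{Unit ball.} There is an explicit design with $\kappa=2$. Rotate so that $x=\|x\|e_1$. If $d=1$, play $e_1$. Otherwise let $\rho=\min\{1/2,\eta/\|x\|\}$ and play $\sqrt{1-\rho}\,e_1\pm\sqrt\rho\,e_j$, with a uniform sign and a uniform $j\ge2$. The gap is at most $\rho\|x\|\le\eta$. Also
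\[ \|v\|^2_{\Sigma^{-1}}\le2+(d-1)(1-v_1^2)/\rho\le2d(1+\Delta_x(v)/\eta), \]
because $\|x\|(1-v_1^2)\le2\Delta_x(v)$.
\item \emph{General convex catalog.} Linear optimization over the convex sets $\{\Delta_x\le2^j\eta\}$, $j\ge0$, maximizes $|\langle y,\bar v\rangle|$ within a factor $\sqrt2$. This suffices to compute an $O(1)$-approximate barycentric spanner of $\{\bar v\}$~\cite{AK,Zhu}, that is, at most $d$ elements that generate all others with coefficients $O(1)$. By Cauchy--Schwarz, the uniform distribution on them has $\kappa=O(d)$.
\end{itemize}

\section{Lower Bounds}\label{sec:lower}

In this section the noise is $\mathcal N(0,1)$, and $\B$ is either the unit ball or the cube $\{\pm d^{-1/2}\}^d$. Let
\[ R^*(S)=\inf_{\text{policies}}\ \sup_{U^0}\ \E R(T) \]
be the minimax regret on the schedule $S$. The policies may know $S$ and use unlimited computation. Put $\omega=\sqrt{1+(\ln n)/d}$.

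\subsection{Arbitrary schedules}
\begin{theorem}\label{th:every}
For all $P$, $\alpha$, $d$ and $T$, there is a partition $\Pi$ of $[n]\times[T]$ into at most $1+\log_2(nT)$ groups such that
\[ \max_SR^*(S)\ \lesssim\ \Gamma(\Pi)+nm_T\ \lesssim\ L^4\max_SR^*(S). \]
It can be computed in time polynomial in $n$, $d$, $T$ and the input size.
\end{theorem}
The proof is in Appendix~\ref{app:every}. Together with Theorem~\ref{th:upper}, it shows that $\min_\Pi\Gamma(\Pi)+nm_T$ is, up to logarithms, the minimax regret of the network when users may be absent.

\subsection{The full schedule}
Let $R^*=R^*([n]\times[T])$ and $C=C([n]\times[T])$. With a single group, Theorem~\ref{th:upper} gives
\[ R^*\lesssim\bar R:=d\sqrt{nTC}+nm_T. \]

\begin{theorem}\label{th:full}
\begin{enumerate}
\item[(a)] For every $P$ and every $T\ge1/\alpha$,
\[ R^*\gtrsim\omega^{-1}\min\bigl\{nT,\ nd\sqrt T,\ d\sqrt{nT}+\alpha nT\bigr\}. \]
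In particular, $R^*=\tilde\Theta(nd\sqrt T)$ on every network once $T\ge d^2/\alpha^2$.
\item[(b)] Let $P$ be ergodic with stationary distribution $\pi$, and let $\tau=1+\sum_{k\ge1}\max_i\|(P^k)_{i\cdot}-\pi\|_1$. Then
\[ \bar R\lesssim\sqrt L\,\min\bigl\{nT,\ nd\sqrt T,\ d\sqrt{nT}+\tau\alpha nT\bigr\}. \]
\item[(c)] Let $T\ge2$ and let $P$ be symmetric, with eigenvalues $\lambda_j$. Suppose that every power of $P$ has constant diagonal, as for the random walk on an undirected vertex-transitive graph. Then
\[ \frac{d\sqrt{nTC}}{\omega\sqrt L}\lesssim R^*\lesssim\bar R\lesssim d\sqrt{nTC},\qquad C=\max_{q\ge0,\ \sum_jq_j\le n}\ \sum_{j=1}^n\ln(1+q_jy_j), \]
where $y_j=d^{-2}\sum_{t=1}^T\chi_t(\lambda_j)^2$ and $\chi_t(\lambda)=\alpha\sum_{k=0}^t((1-\alpha)\lambda)^k$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:full}.

\section{Examples}\label{sec:ex}

\noindent\textbf{Rapid mixing.} The quantity $\tau$ is at most a constant times the mixing time. It equals $1$ for the complete network in the experiments of~\cite{MIC}, and is $O(\ln n)$ for lazy walks on expanders. For such networks and $T\ge1/\alpha$, parts (a) and (b) of Theorem~\ref{th:full} match up to logarithms. While $T\le d^2/(n\alpha^2)$, the regret is $\tilde O(d\sqrt{nT})$, a factor $\sqrt n$ below the cost of learning users separately.

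\medskip\noindent\textbf{The cycle.} Here $\lambda_j=\cos(2\pi j/n)$ for $-n/2<j\le n/2$. Let $T\ge\max\{2,1/\alpha\}$ and $\theta=(T\alpha^2/d^2)^{1/5}$, so that $y_j\asymp\theta^5/(\alpha+j^2/n^2)^2$. Suppose that $\max\{\sqrt\alpha,1/n\}\le\theta\le1$. Spreading $q$ evenly over $|j|\le n\theta/2$ gives $C\gtrsim n\theta$. The inequality $\ln(1+qy)\le\theta q+\max\{0,\ln(y/\theta)\}$ gives $C\lesssim n\theta+L$. Hence, in this range,
\[ R^*=\tilde\Theta\bigl(n\,\alpha^{1/5}d^{4/5}T^{3/5}\bigr). \]

\noindent\textbf{The need for groups.} Let $\sqrt n$ users be isolated and let the others form a complete network. Take $T=1/\alpha\ge\max\{d^2,n\}$. Making each part a group costs $\tilde O(d\sqrt{nT})$. A single group has $C\gtrsim\sqrt n$, so its cost is at least of order $n^{3/4}d\sqrt T$.

\section{Conclusions}\label{sec:concl}

The regret of recommendation under social influence is governed by the capacity of the channel from inherent to current profiles. Three questions remain. With the full schedule and $T<d^2/\alpha^2$, our bounds are not known to match on arbitrary networks, since Theorem~\ref{th:every} uses absences. Our lower bounds concern the ball and the cube, and small catalogs can allow a better dependence on $d$. Finally, for general convex catalogs our efficient variant loses a factor $\sqrt d$, which is avoidable for a single static user~\cite{Gop}.

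\begin{thebibliography}{99}\small
\bibitem{AL} N. Abe, P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
\bibitem{Monster} A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire. Taming the monster: a fast and simple algorithm for contextual bandits. ICML, 2014.
\bibitem{AK} B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. J. Comput. Syst. Sci., 2008.
\bibitem{Barthe} F. Barthe. On a reverse form of the Brascamp--Lieb inequality. Invent. Math., 1998.
\bibitem{CKJ} R. Camilleri, J. Katz-Samuels, K. Jamieson. High-dimensional experimental design and kernel bandits. ICML, 2021.
\bibitem{CGZ} N. Cesa-Bianchi, C. Gentile, G. Zappella. A gang of bandits. NeurIPS, 2013.
\bibitem{Chan} J. Chan, A. Pacchiano, N. Tripuraneni, Y. Song, P. Bartlett, M. Jordan. Parallelizing contextual bandits. arXiv:2105.10590.
\bibitem{Cohen} M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.
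\bibitem{CT} T. Cover, J. Thomas. \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{DHK07} V. Dani, T. Hayes, S. Kakade. The price of bandit information for online optimization. NeurIPS, 2007.
\bibitem{DHK08} V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.
\bibitem{Do} A. Do, T. Nguyen-Tang, R. Arora. Multi-agent learning with heterogeneous linear contextual bandits. NeurIPS, 2023.
\bibitem{FGMZ} D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.
\bibitem{FR} D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.
\bibitem{Fre} D. Freedman. On tail probabilities for martingales. Ann. Probab., 1975.
\bibitem{FJ} N. Friedkin, E. Johnsen. Social influence and opinions. J. Math. Sociol., 1990.
\bibitem{Gop} A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.
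\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{Han} M. Hanawal, V. Saligrama, M. Valko, R. Munos. Cheap bandits. ICML, 2015.
\bibitem{Huang} B. Huang, R. Zhou, L. Yang, S. Diggavi. On the optimal regret of collaborative personalized linear bandits. arXiv:2506.15943.
\bibitem{JN} A. Juditsky, A. Nemirovski. Near-optimality of linear recovery from indirect observations. Math. Stat. Learn., 2018.
\bibitem{Kha} L. Khachiyan. Rounding of polytopes in the real number model of computation. Math. Oper. Res., 1996.
\bibitem{KW} J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.
\bibitem{LSW} T. Lattimore, C. Szepesv\'ari, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
\bibitem{MS} C. Ma, J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
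\bibitem{MIC} S. Maniu, S. Ioannidis, B. Cautis. Bandits under the influence (extended version). arXiv:2009.10135.
\bibitem{SX} D. Simchi-Levi, Y. Xu. Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. Math. Oper. Res., 2022.
\bibitem{Valko} M. Valko, R. Munos, B. Kveton, T. Koc\'ak. Spectral bandits for smooth graph functions. ICML, 2014.
\bibitem{WWGW} Q. Wu, H. Wang, Q. Gu, H. Wang. Contextual bandits in a collaborative environment. SIGIR, 2016.
\bibitem{WA} S. Wu, A. Amini. Laplacian kernelized bandit. arXiv:2601.00461.
\bibitem{ZGS} D. Zhou, Q. Gu, C. Szepesv\'ari. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT, 2021.
\bibitem{Zhu} Y. Zhu, D. Foster, J. Langford, P. Mineiro. Contextual bandits with large action spaces: made practical. ICML, 2022.
\end{thebibliography}

\appendix

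\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

Order the slots of the schedule by round, and within a round by user. Let $\E_s$ denote expectation given everything at earlier slots. The design $p_s$ depends only on earlier rounds, so under $\E_s$ the matrix $M_s$ is fixed and $v_s\sim p_s$. Let $\hat u_s$ be the estimate computed in line~\ref{line:est} at slot $s$. Write $\eta_s=\eta_G$ for $s\in G$, and
\[ E_s=\|\hat u_s-u_s\|_{M_s}^2. \]
We first bound the regret in terms of the errors $E_s$, and then bound these errors in each group.

\begin{lemma}\label{lem:user}
On every sample path,
\[ \sum_{s\in S}\E_s\Delta_{u_s}(v_s)\le4nm_T+\sum_{s\in S}\Bigl(3\eta_s+\frac{43\kappa dE_s}{\eta_s}\Bigr). \]
\end{lemma}
\begin{proof}
Consider an $(x,\eta)$-design with second moment $\Sigma$, and let $M=(I+d\Sigma)^{-1}\Sigma$. Write any $y$ as $y_1+y_2$, with $y_1=(I+d\Sigma)^{-1}y$ and $y_2=d\Sigma y_1$. Then $\|y_1\|_\Sigma^2+\|y_2\|^2/d=\|y\|_M^2$. Bound $\langle y_1,v\rangle$ by~\eqref{eq:design} and $|\langle y_2,v\rangle|$ by $\|y_2\|$. Cauchy--Schwarz gives
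\begin{equation}\label{eq:cap}
\langle y,v\rangle^2\le2\kappa d\,\bigl(1+\Delta_x(v)/\eta\bigr)\|y\|_M^2\qquad(v\in\B).
\end{equation}

Fix a user and number her slots in $S$ by $j=1,2,\dots$. Put $u_0=\hat u_0=0$ and $a_0=0$. Write $\Delta_j=\Delta_{u_j}$ and $\hat\Delta_j=\Delta_{\hat u_j}$. Note that $p_j$ is a $(\hat u_{j-1},\eta_j)$-design. Let $\mu_j=\|a_j-a_{j-1}\|_1$. Then $|\Delta_j-\Delta_{j-1}|\le2\mu_j$ on $\B$. Since the entries of $a_j$ are nondecreasing, $\sum_j\mu_j\le m_T$.

Let $\xi_j$ be the least $\xi\ge0$ such that $\Delta_j\le2\hat\Delta_j+\xi$ and $\hat\Delta_j\le2\Delta_j+\xi$ on $\B$. Then $\xi_0=0$, and
\begin{equation}\label{eq:cmp}
\hat\Delta_{j-1}\le2\Delta_j+\xi_{j-1}+4\mu_j,\qquad \Delta_j\le2\hat\Delta_{j-1}+\xi_{j-1}+2\mu_j.
\end{equation}
Apply~\eqref{eq:cap}, then $\sqrt{xy}\le x/16+4y$, then~\eqref{eq:cmp}. For all $v\in\B$,
\[ |\langle\hat u_j-u_j,v\rangle|\le\frac{\eta_j+\hat\Delta_{j-1}(v)}{16}+\frac{8\kappa dE_j}{\eta_j}\le\frac{\Delta_j(v)}8+h_j, \]
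where $h_j=(\eta_j+\xi_{j-1}+4\mu_j)/16+8\kappa dE_j/\eta_j$.

Thus $\langle\hat u_j,v\rangle\le\max_\B\langle u_j,\cdot\rangle+h_j$ for all $v$, while $\langle\hat u_j,v\rangle\ge\max_\B\langle u_j,\cdot\rangle-h_j$ if $\Delta_j(v)=0$. So the two maxima differ by at most $h_j$, and $|\hat\Delta_j-\Delta_j|\le\Delta_j/8+2h_j$. It follows that
\[ \xi_j\le4h_j=\frac{\xi_{j-1}}4+\frac{\eta_j}4+\mu_j+\frac{32\kappa dE_j}{\eta_j}. \]
Summing and rearranging gives $\sum_j\xi_j\le\sum_j(\eta_j/3+4\mu_j/3+43\kappa dE_j/\eta_j)$. By~\eqref{eq:design} and~\eqref{eq:cmp}, $\E_{p_j}\Delta_j\le2\eta_j+\xi_{j-1}+2\mu_j$. Sum over $j$ and over users.
\end{proof}

\begin{lemma}\label{lem:reg}
For each $G\in\Pi$, we have $\E\sum_{s\in G\cap S}E_s\le10\,dC(G)$. If $|\varepsilon_s|\le b$ with $b\ge1$, and $0<\delta'\le1/2$, then with probability at least $1-\delta'$,
\[ \sum_{s\in G\cap S}E_s\lesssim dC(G)+b^2\ln^2(1/\delta'). \]
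\end{lemma}
\begin{proof}
Number the slots of $G\cap S$ by $s=1,2,\dots$, and write $C=C(G)$. Let $Z_s,y_s$ be the values of $Z_G,y_G$ after slot $s$. Let $\theta$ be the row-wise vectorization of the matrix $\Theta$ of Lemma~\ref{lem:cap}. Define
\[ w_s=u_s-X_s\theta,\qquad e_s=Z_s^{-1}y_s-\theta,\qquad W_s=\|e_s\|_{Z_s}^2. \]
Since $W_0=d\|\theta\|^2$ and $M_s\preceq I/d$, Lemma~\ref{lem:cap} gives
\begin{equation}\label{eq:bias}
W_0+\sum_s\|w_s\|_{M_s}^2\le dC.
\end{equation}

\emph{Noise.} We have $\E_sg_s=M_su_s$. Given $v_s$, the second moment of $r_s$ is at most $2$. So $\zeta_s=g_s-M_su_s$ has conditional mean zero, and
\[ \E_s\zeta_s\zeta_s^\top\preceq2(I+d\Sigma_s)^{-2}\Sigma_s\preceq2M_s. \]
Let $q_s=\|X_s^\top\zeta_s\|^2_{Z_s^{-1}}$ and $\bar q_s=\E_sq_s$. Then
\[ \bar q_s\le2\tr\bigl(Z_s^{-1}(Z_s-Z_{s-1})\bigr)\le2\ln\frac{\det Z_s}{\det Z_{s-1}}. \]
Using $M_s\preceq I/d$ again, $Z_s/d\preceq(I+d^{-2}Q_G^{1/2}A_G^\top A_GQ_G^{1/2})\otimes I_d$. Hence
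\begin{equation}\label{eq:var}
\sum_s\bar q_s\le2dC.
\end{equation}

\emph{One step.} The update reads $Z_se_s=Z_{s-1}e_{s-1}+X_s^\top(M_sw_s+\zeta_s)$. So $e_s=\bar e_s+Z_s^{-1}X_s^\top\zeta_s$, where $\bar e_s$ is fixed under $\E_s$ and minimizes
\[ J(e)=\|e-e_{s-1}\|^2_{Z_{s-1}}+\|X_se-w_s\|_{M_s}^2. \]
Put $\bar E_s=\|X_s\bar e_s-w_s\|^2_{M_s}$. The identity $J(0)=J(\bar e_s)+\|\bar e_s\|^2_{Z_s}$ gives
\begin{equation}\label{eq:step}
\|\bar e_s\|_{Z_s}^2+\bar E_s\le W_{s-1}+\|w_s\|^2_{M_s}.
\end{equation}
Let $F_s=\bar E_s+q_s$. Since $\hat u_s-u_s=(X_s\bar e_s-w_s)+X_sZ_s^{-1}X_s^\top\zeta_s$ and $X_s^\top M_sX_s\preceq Z_s$, we have $E_s\le2F_s$.

Next, $W_s=\|\bar e_s\|^2_{Z_s}+2\langle X_s\bar e_s,\zeta_s\rangle+q_s$. With the martingale differences $\nu_s=2\langle X_s\bar e_s,\zeta_s\rangle+2(q_s-\bar q_s)$, inequality~\eqref{eq:step} becomes
\[ W_s+F_s\le W_{s-1}+\|w_s\|_{M_s}^2+2\bar q_s+\nu_s. \]
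Summing, and using~\eqref{eq:bias} and~\eqref{eq:var},
\begin{equation}\label{eq:sum}
W_s+\sum_{j\le s}F_j+\sum_{j>s}\|w_j\|^2_{M_j}\le5dC+\sum_{j\le s}\nu_j.
\end{equation}
Taking expectations at the last slot proves the first claim.

\emph{High probability.} Let $x=5dC+(218\,b\ln(1/\delta'))^2$, so that $x\ge b^2$. Let $s^*$ be the first slot at which $\sum_{j\le s}\nu_j>x$, or the last slot if there is none. For $s\le s^*$, combine~\eqref{eq:step} with~\eqref{eq:sum} at $s-1$:
\begin{equation}\label{eq:stop}
\|\bar e_s\|_{Z_s}^2+\sum_{j\le s}\bar E_j\le2x.
\end{equation}
We have $\|g_s\|\le1+b$ and $\|\E_sg_s\|\le1$, so $\|\zeta_s\|\le3b$. Also $X_s^\top X_s\preceq dI\preceq Z_s$. So for $s\le s^*$ we get $q_s\le9b^2$ and $\|X_s\bar e_s\|\le\sqrt{2x}$, and therefore $|\nu_s|\le27b\sqrt x$. Moreover,
\[ \E_s\nu_s^2\le16\|X_s\bar e_s\|_{M_s}^2+72b^2\bar q_s\le32\bar E_s+32\|w_s\|^2_{M_s}+72b^2\bar q_s. \]
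By~\eqref{eq:bias}, \eqref{eq:var} and~\eqref{eq:stop}, these terms sum to at most $100b^2x$ over $s\le s^*$.

Freedman's inequality~\cite{Fre} states that a martingale started at $0$, with increments bounded by $H$ and total conditional variance at most $V$, reaches $x$ with probability at most $\exp(-x^2/(2V+2Hx/3))$. For the martingale stopped at $s^*$, this is at most $\exp(-\sqrt x/(218b))\le\delta'$. Outside that event, \eqref{eq:sum} gives $\sum_sE_s\le4x$.
\end{proof}

By the choice of $\eta_G$,
\[ |G|\eta_G=\frac{\kappa d(dC(G)+\beta^2)}{\eta_G}\le\sqrt\kappa\,\bigl(d\sqrt{|G|C(G)}+\beta\sqrt{d|G|}\bigr). \]
Part (a) now follows from Lemmas~\ref{lem:user} and~\ref{lem:reg}.

For (b), apply Lemma~\ref{lem:reg} with $\delta'=\delta/(2|\Pi|)$, and use $\sum_G\sqrt{|G|}\le\sqrt{|\Pi|nT}$. It remains to pass to the realized regret. Each $\Delta_{u_s}(v_s)$ lies in $[0,2]$, and $e^z\le1+2z$ on $[0,1]$. So the partial products of $\exp(\Delta_{u_s}(v_s)/2-\E_s\Delta_{u_s}(v_s))$ form a supermartingale. By Markov's inequality, with probability at least $1-\delta/2$,
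\[ R(T)\le2\sum_s\E_s\Delta_{u_s}(v_s)+2\ln(2/\delta). \]
The last term is at most $2\beta$. \qed

\section{Proof of Theorem~\ref{th:every}}\label{app:every}

The first inequality is Theorem~\ref{th:upper}(a). For the second, we bound the minimax regret from below by leverage scores, and then bound $\Gamma(\Pi)$ from above by the same scores. For $Q\in\Q$, put $x_s=Q^{1/2}a_s/d$, so that $\|x_s\|\le1$. For $s\in S$, define
\[ \ell_s(S,Q)=x_s^\top\Bigl(I+\sum_{j\in S}x_jx_j^\top\Bigr)^{-1}x_s,\qquad \Phi(S,Q)=d\sum_{s\in S}\sqrt{\ell_s(S,Q)}. \]
These depend only on the Gram matrix of the $x_s$. Let $\Phi^*=\max_{S,Q}\Phi(S,Q)$.

\begin{lemma}\label{lem:low}
For every schedule $S$ and every $Q\in\Q$, $R^*(S)\gtrsim\Phi(S,Q)/\omega$.
\end{lemma}
\begin{proof}
Let $\gamma=1/(2+\sqrt{2\ln(100n)/d})$, so that $1/\omega\lesssim\gamma\le1/2$. Let $F=Q^{1/2}(I+\sum_{j\in S}x_jx_j^\top)^{-1/2}$. Draw $U^0=\gamma d^{-1/2}FW$, where $W\in\R^{n\times d}$ has independent $\mathcal N(0,1)$ entries. Then $u_s=W^\top\psi_s$ with $\psi_s=\gamma d^{-1/2}F^\top a_s$, and
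\[ \sum_{s\in S}\psi_s\psi_s^\top\preceq\gamma^2dI,\qquad \sigma_s^2:=\E\|u_s\|^2=d\|\psi_s\|^2=\gamma^2d^2\ell_s(S,Q). \]
Both catalogs contain the cube. So the best item at slot $s$ earns at least $\E\|u_s\|_1/\sqrt d=\sqrt{2/\pi}\,\sigma_s$ on average.

Fix a policy, and let $\mathcal H$ be the complete history of items and ratings. The probabilities of the policy's choices cancel in Bayes' formula. So, given $\mathcal H$, the vectorization of $W$ is Gaussian with covariance $(I+H)^{-1}\succeq I-H$, where $H=\sum_{j\in S}\psi_j\psi_j^\top\otimes v_jv_j^\top$. Hence
\[ \tr\operatorname{Cov}(u_s\mid\mathcal H)\ge\sigma_s^2-\sum_{j\in S}\langle\psi_s,\psi_j\rangle^2\|v_j\|^2\ge(1-\gamma^2)\sigma_s^2. \]
By the law of total variance, $\E\|\E[u_s\mid\mathcal H]\|^2\le\gamma^2\sigma_s^2$. Since $v_s$ is part of $\mathcal H$, we get $\E\langle u_s,v_s\rangle\le\gamma\sigma_s\le\sigma_s/2$.

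It remains to enforce $\|u_j^0\|\le1$. Since $FF^\top\preceq Q$, the rows of $F$ have norm at most $1$. A standard Gaussian vector in $\R^d$ has norm above $\sqrt d+z$ with probability at most $e^{-z^2/2}$. So some row of $U^0$ is too long with probability at most $1/100$. The regret at slot $s$ is at most $2\|u_s\|$, so by Cauchy--Schwarz this event contributes at most $\sigma_s/5$ to it. Therefore some admissible $U^0$ has expected regret at least
\[ \Bigl(\sqrt{2/\pi}-\tfrac12-\tfrac15\Bigr)\sum_{s\in S}\sigma_s\ge0.09\,\gamma\,\Phi(S,Q).\qedhere \]
\end{proof}

We will use the following consequence of $\ln(1+\lambda)\le\lambda$:
\begin{equation}\label{eq:log}
\ln(1+\lambda)\le(1+\ln(1+\lambda))\frac\lambda{1+\lambda}\lesssim L\,\frac\lambda{1+\lambda}\qquad(0\le\lambda\le nT).
\end{equation}

\begin{lemma}\label{lem:peel}
Given a set $G$ of $N\ge1$ slots, one can find in polynomial time a subset $G'$ with $|G'|>N/2$ and $d\sqrt{NC(G')}\lesssim L^{5/2}\Phi^*$.
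\end{lemma}
\begin{proof}
Let $\mathcal Z=\{z\in\R^G:z\ge0,\ \sum_sz_s=N/2\}$, and define
\[ \varphi(z,Q)=\ln\det\Bigl(I+\sum_{s\in G}e^{-z_s}x_sx_s^\top\Bigr),\qquad h(z)=\max_{Q\in\Q}\varphi(z,Q). \]
The function $\varphi$ is concave in $Q$, since it is $f_G$ with the rows $a_s$ rescaled. It is convex in $z$, since by the Cauchy--Binet formula the determinant is a nonnegative combination of exponentials of linear functions of $z$. So $\varphi$ has a saddle point $(z,Q)$ on $\mathcal Z\times\Q$, with value $h^*=\min_{\mathcal Z}h$.

At the saddle point, let $V=I+\sum_se^{-z_s}x_sx_s^\top$ and
\[ \rho_s=-\partial\varphi/\partial z_s=e^{-z_s}x_s^\top V^{-1}x_s,\qquad\rho=\max_s\rho_s. \]
Optimality of $z$ gives $\rho_s=\rho$ whenever $z_s>0$. Applying~\eqref{eq:log} to the eigenvalues of $V-I$ gives $h^*\lesssim L\sum_s\rho_s\le LN\rho$. We claim that $dN\sqrt\rho\lesssim L^2\Phi^*$.

Suppose first that some $z_s>2\ln N$. Then $\rho\le\|x_s\|^2/N^2\le2\ell_s(\{s\},Q)/N^2$, and the claim follows.

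Otherwise $N\ge2$. Let $J=\lceil2\ln N\rceil$ and $S_k=\{s:k-1<z_s\le k\}$ for $k\in[J]$. Since $\sum_kk|S_k|\ge N/2$, some $k$ has $|S_k|\ge N/(2J^2)$. We have $V\succeq e^{-k}(I+\sum_{s\in S_k}x_sx_s^\top)$, so $\rho=\rho_s\le e\,\ell_s(S_k,Q)$ for all $s\in S_k$. Hence $\Phi^*\ge d|S_k|\sqrt{\rho/e}$, which proves the claim.

Thus $d\sqrt{Nh^*}\lesssim L^{5/2}\Phi^*$. The function $h$ is convex and $1$-Lipschitz in $\ell_1$, and it is evaluated by a concave maximization. Taking $Q=\mathbf 1\mathbf 1^\top$ shows that $h^*\gtrsim\alpha^2/d^2$. So the ellipsoid method finds, in polynomial time, a point $\tilde z\in\mathcal Z$ with $h(\tilde z)\le2h^*$. Let $G'=\{s:\tilde z_s\le1\}$. Then $|G'|>N/2$. Since $\ln\det(I+eY)\le e\ln\det(I+Y)$ for $Y\succeq0$, we have $C(G')\le e\,h(\tilde z)\le2e\,h^*$.
\end{proof}

Start from $[n]\times[T]$, split off the group $G'$ given by Lemma~\ref{lem:peel}, and repeat on the remaining slots. This ends after at most $1+\log_2(nT)$ steps. By Lemma~\ref{lem:low} and $\omega\lesssim\sqrt L$,
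\[ \Gamma(\Pi)\lesssim L^{7/2}\Phi^*\lesssim L^4\max_SR^*(S). \]
Finally, take $S=[n]\times\{T\}$ and a unit vector $v\in\B$. Let all inherent profiles equal $v$, or all equal $-v$, each with probability $1/2$. Every policy earns $0$ on average, while the optimum is $nm_T$. So $\max_SR^*(S)\ge nm_T$. \qed

\section{Proof of Theorem~\ref{th:full}}\label{app:full}

Throughout, $S=[n]\times[T]$.

\medskip\noindent\textbf{Part (a).} For $t\ge T/2\ge1/(2\alpha)$ we have $m_t\ge1/3$. We apply Lemma~\ref{lem:low} twice.

For $Q=\mathbf 1\mathbf 1^\top$, the $x_s$ have the same Gram matrix as the scalars $m_t/d$. So $\ell_{(i,t)}\ge m_t^2/(d^2+nT)$, and $\Phi(S,Q)\gtrsim\min\{nT,d\sqrt{nT}\}$.

Next let $Q=FF^\top$ with $F=\frac12(I-(1-\alpha)P)$. The rows of $F$ have $\ell_1$ norm at most $1$, so $Q\in\Q$. We may take $x_{(i,t)}$ to be row $i$ of
\[ \frac1dA(t)F=\frac\alpha{2d}\bigl(I-((1-\alpha)P)^{t+1}\bigr). \]
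This vector has norm at most $\alpha/d$, and its $i$th coordinate is at least $\alpha m_t/(2d)$. Let $c_i$ be the sum over all slots $s$ of the squared $i$th coordinate of $x_s$. Then $\sum_ic_i\le nT\alpha^2/d^2$, so $c_i\le2T\alpha^2/d^2$ for at least half of the users. By Cauchy--Schwarz, $\ell_{(i,t)}\ge(\alpha m_t/(2d))^2/(1+c_i)$. Hence
\[ \Phi(S,Q)\gtrsim\frac{\alpha nT}{\sqrt{1+T\alpha^2/d^2}}\gtrsim\min\{\alpha nT,\ nd\sqrt T\}. \]
The larger of the two bounds gives the claim. For $T\ge d^2/\alpha^2$ the minimum in the claim is $nd\sqrt T$, which is matched by Theorem~\ref{th:upper} and Lemma~\ref{lem:cap}.

\medskip\noindent\textbf{Part (b).} The term $nm_T\le n\min\{1,2\alpha T\}$ is dominated by each entry of the minimum. The first two entries follow from $C\le n\ln(1+T/d^2)$.

For the third, write $A_S=m\pi^\top+D$, where $m$ has entry $m_t$ at slot $(i,t)$. Each row of $D$ has $\ell_1$ norm at most $2\alpha\tau$. For $Q\in\Q$ we have $A_SQA_S^\top\preceq2mm^\top+2DQD^\top$. Since $\ln\det(I+X+Y)\le\ln\det(I+X)+\tr Y$ for $X,Y\succeq0$,
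\[ C\le\ln(1+2nT)+8nT\alpha^2\tau^2/d^2. \]
Therefore $d\sqrt{nTC}\lesssim d\sqrt{nTL}+\tau\alpha nT$.

\medskip\noindent\textbf{Part (c).} Call $t$ \emph{good} if it is even and $T/2\le t\le T$. At least $T/5$ rounds are good. We claim that, for good $t$, all $t'\le T$ and all $\lambda\in[-1,1]$,
\begin{equation}\label{eq:good}
\chi_t(\lambda)\ge\tfrac12\max\{\alpha,|\chi_{t'}(\lambda)|\}.
\end{equation}
For $\lambda\ge0$, this holds because the terms of the series are nonnegative and nonincreasing. For $\lambda<0$, all partial sums lie in $[0,\alpha]$, and those with even $t$ are at least $\alpha/2$.

The matrix $d^{-2}A_S^\top A_S=d^{-2}\sum_tA(t)^2$ is diagonal in an orthonormal eigenbasis of $P$, with entries $y_j>0$. Every $Q\in\Q$ has trace at most $n$. By Hadamard's inequality in this basis, $C$ is at most the stated maximum. The maximizing $q$ is unique by strict concavity, so it takes equal values on equal eigenvalues. The matrix $Q$ with eigenvalues $q_j$ in this basis is therefore a polynomial in $P$. It has constant diagonal, so it lies in $\Q$. This proves the formula for $C$.

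For this $Q$, the score $\ell_{(i,t)}$ is a diagonal entry of a polynomial in $P$, so it equals the normalized trace of that matrix. For good $t$, \eqref{eq:good} and~\eqref{eq:log} give
\[ \ell_{(i,t)}=\frac1n\sum_j\frac{q_j\chi_t(\lambda_j)^2/d^2}{1+q_jy_j}\ge\frac1{4nT}\sum_j\frac{q_jy_j}{1+q_jy_j}\gtrsim\frac C{nTL}. \]
So $\Phi(S,Q)\gtrsim d\sqrt{nTC/L}$, and Lemma~\ref{lem:low} gives the lower bound.

Finally, \eqref{eq:good} gives $y_j\ge\alpha^2T/(20d^2)$. Taking all $q_j=1$ shows that
\[ d\sqrt{nTC}\gtrsim n\min\{d\sqrt T,\alpha T\}\gtrsim nm_T. \]
Hence $\bar R\lesssim d\sqrt{nTC}$. \qed

\end{document}
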